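\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{Minimum variance and exact reproducibility\\ of Shapley value estimation for data valuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data market needs prices that stay the same when the valuation is repeated independently. We study how closely independent runs can agree, for black-box estimators and in the worst case over stable learners.
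When marginal contributions to $k$ points are at most $1/(k+1)$, we find the least variance for one data Shapley value, with its asymptotic constant, over all adaptive and nonlinear estimators of a prescribed bias. For a fixed relative bias between zero and one, it stays of Monte Carlo order up to a stretched exponential budget and then drops to zero.
On every symmetric convex body of games, an estimator that returns one accurate value with probability $2/3$ can be replaced by a fixed linear rule with the same error and three times the budget. Among learners with stable differences up to order $s$, such rules reach every fixed relative accuracy at polynomial cost if and only if $s\ge3$.
Finally, for every algorithm with $\exp(n^\alpha)$ evaluations, $\alpha<1$, there is a stable game on which no nearly best seller among the $n$ is selected with probability above $(1+o(1))/n$.
\end{abstract}

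\section{Introduction}\label{sec:intro}

When many sellers contribute data to one model, the Shapley value \citep{shapley} is the standard way to divide the proceeds \citep{ghorbani,jia}. Its definition involves a model trained on every subset of the data, so in practice it is estimated by sampling. A buyer and a seller who each run the estimator then obtain different prices.

\citet{wu} identify this disagreement as an obstacle to trust, and make the variance of the estimator their objective. Their method, variance reduced data Shapley (VRDS), stratifies coalitions by size. For a uniformly stable learner, the marginal contribution to $k$ points is $O(1/k)$ \citep{bousquet}, and VRDS accordingly puts most of its samples on small coalitions.

Variance is a different objective from error. A market may tolerate a sizeable error, provided that every party computes the same price. There are many ways in which one might try to use this slack. An estimator can round or shrink its output. It can evaluate a fixed list of coalitions and use random ones only as a check. It can even hash a few utilities to obtain a seed that all parties share. The usual lower bounds on error exclude none of this. They draw a hard game at random, and on such a game a fixed list of coalitions is as accurate as a random list and has no variance at all.

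This leads to three research questions (RQs). \textit{What is the least variance that any estimator of a given accuracy can have? When can independent runs agree exactly, and at what cost? How often can they agree on the whole price list?}

For a uniformly stable learner on $n$ points, the natural scale of a value is $(\log n)/n$. Allow a bias of $\theta$ times this scale, and a budget of $m\to\infty$ marginal contributions with $\log\log m/\log n\to\alpha\in[0,1]$. We show that the least worst-case variance for one seller is
\[
\bigl(\kappa^2+o(1)\bigr)\frac{\log^2 n}{n^2m},
\qquad
\kappa=\sup_{0<t\le1}\frac{((1-\alpha)t-\theta)_+}{\arcsin t}.
\]
While $\alpha<1-\theta$, all the devices above can gain only a constant factor. Once $\alpha>1-\theta$, enumeration of the small coalitions gives zero variance. Behind this abrupt change is a general fact: on any symmetric convex body of games, a reproducible estimate of one value can be made deterministic at essentially the same cost. We determine that cost under stability of each order, and find that polynomial cost begins at order three. For the whole price list the obstacle is more severe. Under uniform stability alone, and with $\exp(n^\alpha)$ evaluations for $\alpha<1$, two runs cannot be guaranteed to agree on a nearly best seller more often than two lotteries would, up to a factor $1+o(1)$.

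Section~\ref{sec:related} reviews earlier work and lists the contributions. Section~\ref{sec:pre} defines the model, Section~\ref{sec:main} gives the algorithms and theorems, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Related Work and Contribution}\label{sec:related}

Permutation sampling was analyzed by \citet{castro09}, and stratified sampling by \citet{maleki} and \citet{castro17}. \citet{wu} and \citet{watson22,watson23} use stability to allocate samples among the strata. Recent estimators share evaluations among sellers and use regression or control variates \citep{li,liu}. These works bound the error of particular methods or families of methods. Lower bounds for arbitrary algorithms, such as that of \citet{wang} for Banzhaf values and the sharp bound of \citet{mathe} for integration, also concern the total error. They bound the variance of unbiased estimators, but say nothing once a constant relative bias is allowed. In statistics, the information inequality bounds the variance under a bias constraint \citep{derumigny}. There, however, the sampling noise is imposed on the estimator. In data valuation the estimator chooses whether to be random.

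Randomized algorithms with a canonical output are called pseudo-deterministic \citep{gat}. The closest earlier result is due to \citet{goldreich}. By a sensitivity argument, they show that a pseudo-deterministic estimate of the average of a Boolean string needs a linear number of queries. That argument uses the freedom to change coordinates separately, which stability constraints restrict. We prove an equivalence with deterministic algorithms on all symmetric convex bodies. For deterministic algorithms, the optimality of fixed linear rules is the classical theorem of Smolyak and \citet{bakhvalov}. \citet{uribarri} study deterministic rules and lower bounds for exact Shapley values of games of bounded interaction order. The games considered here have interactions of all orders.

Replicability with a shared seed was introduced by \citet{impagliazzo22}. \citet{chase} and \citet{dixon} use topological arguments to limit agreement without a shared seed, when two runs receive independent data. Our last theorem is modeled on theirs. The new difficulty is that both runs query the same noiseless oracle and can extract common randomness from it. We remove this possibility by applying a fixed point theorem to the query probabilities themselves. The idea that two parties become nearly independent once their likely queries are fixed comes from cryptography \citep{impagliazzo89,barak}. Our deterministic rule uses two further known tools: blockwise replacement with matching moments \citep{meka}, and small sample spaces constructed by linear algebra \citep{koller}.

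The contributions, all for black-box access to the utility, are these.
\begin{itemize}
\item Bounding the minimum variance for one seller from both sides, for every non-increasing range profile and every bias (Theorem~\ref{thm:frontier}). Under uniform stability the bounds match, constant included (Corollary~\ref{cor:harmonic}).
\item Proving that, for a linear functional on a symmetric convex body, exact reproducibility or very small variance yields a deterministic rule (Theorem~\ref{thm:derandomize}).
\item Determining the best reproducible error under stability of each fixed order, up to constants, for budgets from $n$ to $\exp(n^\alpha)$ with $\alpha<1$ (Theorem~\ref{thm:order}).
\item Showing that under uniform stability, and with at most $\exp(n^\alpha)$ evaluations, worst-case agreement on a nearly best seller is at most $(1+o(1))/n$ (Theorem~\ref{thm:lottery}). Agreement on all prices at small relative error then needs $\log_2n-O(1)$ public random bits (Corollary~\ref{cor:bits}).
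\end{itemize}

\section{Preliminaries}\label{sec:pre}

\subsection{Data Shapley for Stable Learners}

Let $N=\{1,\dots,n\}$ index the sellers, each holding one data point. A game is a function $U:2^N\to\mathbb R$ with $U(\varnothing)=0$, where $U(S)$ is the performance of the model trained on $S$. We view it as a vector indexed by the nonempty coalitions. Write $\Delta_iU(S)=U(S\cup\{i\})-U(S)$, and let $\Delta_J$ be the composition of the $\Delta_j$ for $j\in J$. The data Shapley value of seller $i$ is
\begin{equation}\label{eq:shapley}
\phi_i(U)=\frac1n\sum_{k=0}^{n-1}\binom{n-1}{k}^{-1}\sum_{S\subseteq N\setminus\{i\},\,|S|=k}\Delta_iU(S).
\end{equation}
The coalitions in the inner sum form stratum $k$. Logarithms are natural unless a base is shown.

\begin{definition}
For a profile $r_0\ge\dots\ge r_{n-1}\ge r_n=0$, the class $\cG(r)$ consists of the games with $|\Delta_jU(S)|\le r_{|S|}$ for all $j\notin S$. The class $\cF_s$ of games that are stable of order $s$ is defined by
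\[
|\Delta_JU(S)|\le(|S|+1)^{-|J|}\qquad\text{whenever }1\le|J|\le s\text{ and }J\cap S=\varnothing .
\]
\end{definition}

The profile $r_k$ plays the role of the function $f(k)$ in \citet{wu}. The class $\cF_1$ equals $\cG(r)$ for $r_k=1/(k+1)$, and expresses uniform stability after rescaling. Higher orders arise when the utility depends smoothly on the normalized sample weights. Suppose that $U(S)=T(\one_S)$ for $S\neq\varnothing$, where $T$ is homogeneous of degree zero, and that $T$ and its partial derivatives up to order $s$ are bounded on the simplex. Then a constant multiple of $U$ lies in $\cF_s$.

On $\cF_1$ we have $|\phi_i|\le H_n/n$, where $H_n$ is the harmonic number. We therefore call an error or bias of $\theta(\log n)/n$ a \emph{relative} error or bias of $\theta$.

\subsection{Estimators and Reproducibility}

An estimator is any randomized algorithm that evaluates $U$ exactly on coalitions of its choice. It may be adaptive and nonlinear, and its computing time is unrestricted. We write $M$ for a bound on the number of evaluations. Following \citet{wu}, we write $m$ for a bound on the number of \emph{samples} for seller $i$, where one sample returns both $U(S)$ and $U(S\cup\{i\})$. A sample costs two evaluations, and any evaluation can be simulated by one sample.

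Bias and variance are taken over the coins of the estimator, with the game fixed. The variance is thus half the mean squared difference between two independent runs. Exact agreement is captured by pseudo-determinism.

\begin{definition}
An estimator of $\phi$ is $(\epsilon,p)$-reproducible on a class $\cF$ if, for every $U\in\cF$, there is a number $c(U)$ with $|c(U)-\phi(U)|\le\epsilon$ that it returns with probability at least $p$.
\end{definition}

This holds whenever two independent runs return the same $\epsilon$-accurate value with probability at least $p$. Parties who share all their coins agree trivially, but they must trust that the coins were drawn independently of the data. A seed fixed once and for all simply defines a deterministic estimator.

A \emph{fixed rule} has the form $\sum_{S\in Q}y_SU(S)$, where $Q$ and $y$ do not depend on $U$. A \emph{symmetric convex body} is a compact convex class $\cF=-\cF$ with nonempty interior. Each $\cF_s$ is one. For a linear functional $\phi$ on such a body, let $\cE(K)$ be the least worst-case error of a fixed rule with $|Q|\le K$. By the Hahn--Banach theorem,
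\begin{equation}\label{eq:dual}
\cE(K)=\min_{|Q|\le K}\ \max\{\phi(U):U\in\cF,\ U=0\text{ on }Q\}.
\end{equation}

\section{Limits of Variance Reduction for Data Shapley}\label{sec:main}

\subsection{The Minimum Variance}

Fix a seller $i$ and a profile $r$. Let $\cV(m,b)$ be the infimum of the worst-case variance on $\cG(r)$, over all estimators of $\phi_i$ that use $m$ samples and have absolute bias at most $b$ on $\cG(r)$. Define
\[
\kappa(L,b)=\sup_{0<t\le1}\frac{(Lt-b)_+}{\arcsin t},\qquad
L^+=\frac1n\sum_{k:\,\binom{n-1}k>\sqrt m}r_k,\qquad
L^-=\frac1n\sum_{k:\,\binom{n-1}k\ge m^4}r_{k+1}.
\]
Both $L^+$ and $L^-$ measure the total range of the strata that are too large to enumerate. Algorithm~\ref{alg:arcsine} enumerates the small strata and samples the others in proportion to their ranges. It then spends the permitted bias on a truncated form of the classical arcsine transformation.

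\begin{algorithm}[ht]
\caption{Arcsine Stratified Estimator}\label{alg:arcsine}
\begin{algorithmic}[1]
\REQUIRE Seller $i$, profile $r$, sample number $m\ge100$, bias $b\ge0$.
\STATE Enumerate the strata with $\binom{n-1}k\le\sqrt m$, and let $\phi^0$ be their contribution to \eqref{eq:shapley}.
\STATE If $b\ge L^+$, return $\phi^0$.
\STATE Set $m':=m-\lfloor(2+\log_2m)\sqrt m\rfloor$, $\beta:=(b/L^+-1/\sqrt{m'})_+$ and $\lambda:=\kappa(1,\beta)$.
\FOR{$j=1$ to $m'$}
\STATE Draw a remaining stratum $k$ with probability proportional to $r_k$, and $S$ uniformly from it.
\STATE Set $Y_j:=\Delta_iU(S)/r_k$.
\ENDFOR
\STATE Return $\phi^0+L^+h(\bar Y)$, where $\bar Y$ is the mean of the $Y_j$ and $h(y)=\int_0^y\min\{1,\lambda/\sqrt{1-u^2}\}\,du$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:frontier}
There is a universal sequence $\gamma_m\to0$ such that, for every $n$, every non-increasing profile $r$, every $b\ge0$ and every $m\ge100$,
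\[
\kappa(L^-,b)-\gamma_mL^-\ \le\ \sqrt{m\,\cV(m,b)}\ \le\ \kappa(L^+,b)+\gamma_mL^+ .
\]
Algorithm~\ref{alg:arcsine} attains the upper bound. If $b\ge L^+$, then $\cV(m,b)=0$.
\end{theorem}

\begin{corollary}\label{cor:harmonic}
Let $r_k=1/(k+1)$ and $b=\theta(\log n)/n$ with $\theta\ge0$ fixed. If $n,m\to\infty$ and $\log\log m/\log n\to\alpha\in[0,1]$, then
\[
\frac{n^2m}{\log^2n}\,\cV(m,b)\longrightarrow\kappa(1-\alpha,\theta)^2 .
\]
The limit is positive if $\alpha<1-\theta$. If $\alpha>1-\theta$, then $\cV(m,b)=0$ for large $n$.
\end{corollary}

Three cases answer the first RQ for uniformly stable learners.
\begin{itemize}
\item $\theta=0$ and $\alpha=0$. The limit is $1$. When $m/(n\log n)\to\infty$, stratified sampling with the VRDS allocation $f(k)=1/(k+1)$ has variance at most $(1+o(1))H_n^2/(n^2m)$. It is therefore asymptotically optimal among all unbiased estimators with $m$ samples.
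\item $0<\theta<1-\alpha$. Bias improves the constant but not the rate $1/m$. Even an estimator that may be wrong by $99\%$ of the natural scale has variance of Monte Carlo order at every polynomial budget.
\item $\theta>1-\alpha$. Enumeration alone is accurate enough, and no sampling is needed.
\end{itemize}

The lower bound uses a random game that is zero on the coalitions which the estimator is likely to inspect, and has independent random signs elsewhere. This description is circular, because what an adaptive estimator inspects depends on the game. Brouwer's theorem resolves the circularity. On the resulting game two runs are almost uncorrelated, so almost all of the variance forced by the information inequality appears as disagreement between runs.

\begin{remark}
For $r_k=1/(k+1)$, the hard games arise from a very simple learner. They satisfy $|U(T)|\le1/(2|T|+2)$. Take orthonormal data, and let the model $w_S$ be the sample mean. For distinct nonempty $S,T$ with $|S|\le|T|$,
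\[
\|w_S-w_T\|_2^2=\frac{|S\triangle T|}{|S||T|}\ge\frac1{(|S|+1)^2}\ge|U(S)-U(T)|^2 .
\]
Hence $U(S)$ is a $1$-Lipschitz score of the sample mean.
\end{remark}

\subsection{From Reproducible Estimators to Fixed Rules}

The passage from sampling to enumeration is not special to range constraints. The next theorem uses nothing about coalitions. It holds equally for a linear functional on any finite-dimensional symmetric convex body whose coordinates can be queried.

\begin{theorem}\label{thm:derandomize}
Let $\cF$ be a symmetric convex body of games and let $\phi$ be a linear functional.
\begin{enumerate}
\item[(a)] If an estimator with $M$ evaluations is $(\epsilon,p)$-reproducible on $\cF$ for some $p>1/2$, then
\[
\cE\bigl(M/(2p-1)\bigr)\le\epsilon .
\]
\item[(b)] Suppose that $\{\|U\|_\infty\le\delta\}\subseteq\cF\subseteq\{\|U\|_\infty\le\rho\delta\}$. If an estimator with $M\ge1$ evaluations has absolute bias at most $b$ and variance at most $v$ on $\cF$, then
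\[
\cE\bigl(112\rho M^{5/2}\bigr)\le2b+18\rho\sqrt{Mv}.
\]
\end{enumerate}
\end{theorem}

At $p=2/3$, part (a) says that randomness, adaptivity and nonlinearity together save at most a factor of three, and give no gain in accuracy. The threshold $1/2$ cannot be lowered. On $\cF_1$, sampling gives an estimate with error below $\epsilon/2$, with probability $1-2\gamma$, from $O(\theta^{-2}\log(1/\gamma))$ evaluations, where $\epsilon=\theta(\log n)/n$. Rounding it to a multiple of $\epsilon$ leaves at most two likely outputs. The result is $(\epsilon,1/2-\gamma)$-reproducible.

\subsection{Deterministic Stratification and Its Sample Complexity Analysis}

Theorem~\ref{thm:derandomize} reduces the second RQ to the construction of good fixed rules. We refine the strata by splitting the other sellers into $B$ blocks and recording how many members a coalition has in each block. Within a block, a small weighted design replaces sampling.

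\begin{algorithm}[ht]
\caption{Deterministic Block Stratification}\label{alg:block}
\begin{algorithmic}[1]
\REQUIRE Seller $i$, order $s\ge3$, budget $M\ge n^{2s}$.
\STATE Set $B:=\lfloor\log M/(s\log n)\rfloor$. Split $N\setminus\{i\}$ into blocks $N_1,\dots,N_B$ of nearly equal sizes $n_a$.
\FOR{each block $a$ and each $0\le k\le n_a$}
\STATE Construct a law $D_{a,k}$ on at most $n^{s-2}$ of the $k$-subsets of $N_a$, under which each set of at most $s-2$ sellers is included with the same probability as under the uniform law.
\ENDFOR
\STATE Evaluate all coalitions in the supports, and return
\[
\sum_{k_1,\dots,k_B}\frac{\prod_a\binom{n_a}{k_a}}{n\binom{n-1}{k_1+\dots+k_B}}\ \E\,\Delta_iU(T_1\cup\dots\cup T_B),\qquad T_a\sim D_{a,k_a}\text{ independently}.
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:order}
Fix an integer $s\ge1$ and $\alpha\in(0,1)$, and put
\[
\epsilon_s(n,M)=\frac{\log n}{n}\Bigl(\frac{\log n}{\log M}\Bigr)^{(s-2)_+}.
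\]
There are $c,C>0$, depending only on $s$ and $\alpha$, such that the following hold for $\phi_i$ on $\cF_s$ when $n$ is large and $n\le M\le\exp(n^\alpha)$.
\begin{enumerate}
\item[(a)] Some fixed rule with at most $M$ evaluations has error at most $C\epsilon_s(n,M)$. It is Algorithm~\ref{alg:block} if $s\ge3$ and $M\ge n^{2s}$, and the zero rule otherwise.
\item[(b)] Every $(\epsilon,2/3)$-reproducible estimator with $M$ evaluations has $\epsilon\ge c\,\epsilon_s(n,M)$.
\item[(c)] Every estimator with $M$ evaluations and absolute bias at most $c\,\epsilon_s(n,M)$ has variance above $n^{-4s-2}/M$ on some game.
\end{enumerate}
\end{theorem}

For $s\ge3$, reproducible valuation at a small fixed relative error $\theta$ therefore costs
\[
n^{\Theta(\theta^{-1/(s-2)})}
\]
evaluations, where the implied constants depend only on $s$. For $s\le2$, even $\exp(n^\alpha)$ evaluations improve on the price zero by no more than a constant factor. Ordinary sampling needs only $O(\theta^{-2})$ evaluations in all these classes, so the threshold at order three is caused by reproducibility alone.

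\subsection{Reproducing the Whole Price List}

Rounding lets two runs agree on one price about half of the time. With $n$ sellers even this fails, and it fails already for the task of naming one seller whose value is close to the largest.

\begin{theorem}\label{thm:lottery}
Fix $\alpha\in(0,1)$ and let $n$ be large. For every algorithm that makes at most $\exp(n^\alpha)$ evaluations and returns a seller, there is a game $U\in\cF_1$ on which each seller $j$ with
\[
\phi_j(U)\ge\max_l\phi_l(U)-\frac{1-\alpha}{25}\cdot\frac{\log n}{n}
\]
is returned with probability at most $1/n+1/n^2$. In particular, two independent runs name the same such seller with probability at most $1/n+1/n^2$.
\end{theorem}

The bound is asymptotically attained. Polynomially many samples find such a seller with probability $1-o(1)$, and two independent draws from any law on $n$ sellers coincide with probability at least $1/n$. The theorem also determines how much common randomness a market needs. The upper bound below is the known method of randomly shifted rounding; see \citet{dixon}.

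\begin{corollary}\label{cor:bits}
Fix $\alpha\in(0,1)$ and $0<\theta\le(1-\alpha)/50$, and let $n$ be large. Two runs share some uniform random bits and are otherwise independent. On every $U\in\cF_1$ they must, with probability at least $1/2$, return the same price vector, with relative error at most $\theta$ in every entry. With at most $\exp(n^\alpha)$ evaluations, they need at least $\log_2n-2$ shared bits. With $O(n^3\theta^{-2}\log n)$ evaluations, $\log_2n+6$ shared bits suffice.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

For one seller and a uniformly stable learner, we have determined the least worst-case variance of black-box valuation. Harmonic stratified sampling is asymptotically optimal among unbiased estimators at large polynomial budgets. A fixed relative bias gains only a constant factor until enumeration becomes possible. On any symmetric convex body, an exactly reproducible price can be computed by a fixed rule of comparable size. Such rules reach every fixed relative accuracy at polynomial cost under third-order stability, but not under first- or second-order stability. A market that wants identical prices at reasonable cost must therefore know more about the learner than uniform stability, or supply a short public random seed.

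The results are theoretical, and the lower bounds are worst-case statements. They do not restrict methods that use the internal structure of a particular learner. Theorems~\ref{thm:frontier}--\ref{thm:order} concern one value at a time, and we have not determined the sharp variance constant when evaluations are shared among all sellers.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{Appendix~\Alph{subsection}}

\subsection{Common Tools}

In the next two lemmas, the input $\xi=(\xi_x)_{x\in X}$ has finitely many independent coordinates, each with finitely many values. An algorithm reads at most $m$ of them, without repetition. We write $q_x$ for the probability that it reads $x$. In these lemmas, probabilities and variances are over both the input and the coins.

\begin{lemma}\label{lem:decouple}
Suppose that $q_x\le\eta$ for every coordinate that is not almost surely constant. Then every square-integrable function $G$ of the output satisfies
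\[
\Var\bigl(\E[G\mid\xi]\bigr)\le2m\eta\Var(G).
\]
\end{lemma}

\begin{proof}
Assume $\E G=0$. Make a first run on $\xi$, with value $G$, and let $Q$ be the set of non-constant coordinates that it reads. Let $\xi'$ be an independent copy of $\xi$, and let $\xi''$ equal $\xi$ on $Q$ and $\xi'$ elsewhere. Given the coins and answers of the first run, the unread coordinates of $\xi$ still have their product law. So $\xi''$ and $\xi$ have the same joint law with the first run.

Using one fresh set of coins, run the algorithm on $\xi'$ and on $\xi''$, obtaining $G'$ and $G''$. The pair $(G,G')$ comes from runs on independent inputs, and $(G,G'')$ from runs with independent coins on a common input. Hence $\E GG'=0$ and $\E GG''=\Var(\E[G\mid\xi])$.

The two later runs coincide unless they read a coordinate in $Q$. Call this event $\mathcal B$. The run on $\xi'$ is independent of the first run, so $\mathbb P(\mathcal B\mid\text{first run})\le m\eta$ and $\E G^2\one_{\mathcal B}\le m\eta\,\E G^2$. In each of the two pairs the runs are exchangeable, and $\mathcal B$ is the event that they read a common non-constant coordinate. Thus $\E G'^2\one_{\mathcal B}=\E G''^2\one_{\mathcal B}=\E G^2\one_{\mathcal B}$. The Cauchy--Schwarz inequality now gives
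$\E GG''=\E\,G(G''-G')\one_{\mathcal B}\le2m\eta\,\E G^2$.
\end{proof}

The second lemma is the information inequality for adaptive sampling.

\begin{lemma}\label{lem:information}
Let the law of each coordinate be continuous in $t\in[-1,1]$ and continuously differentiable on $(-1,1)$, with Fisher information at most $I(t)$. Then the output $A$, if square integrable, and the query probabilities satisfy
\[
\Bigl|\frac{d}{dt}\E_tA\Bigr|\le\sqrt{mI(t)\Var_t(A)},\qquad
\sum_x\max_tq_x(t)\le m+m\int_{-1}^1\sqrt{mI(t)}\,dt .
\]
\end{lemma}

\begin{proof}
The score $Z$ of the sequence of answers is a sum of at most $m$ martingale differences, each of conditional variance at most $I(t)$. So $\E_tZ=0$ and $\E_tZ^2\le mI(t)$. A value of probability zero has derivative zero at an interior $t$. Therefore $\frac d{dt}\E_tG=\E_t[GZ]$ for any integrable function $G$ of the coins and answers. Taking $G=A$ gives the first bound. Taking the indicator that $x$ is read gives $\sum_x|q_x'(t)|\le m\,\E_t|Z|$, and integration gives the second.
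\end{proof}

We also use two continuous constructions.

\emph{Random rounding} to $\sigma\mathbb Z$ sends $y$ to $g\in\sigma\mathbb Z$ with probability $(1-|y-g|/\sigma)_+$. It is unbiased, moves $y$ by at most $\sigma$, and fixes $0$. Its law is continuous in $y$.

\emph{Threshold averaging} is defined for $q\in[0,1]^X$, a level $\eta>0$, and a vector-valued function $\Psi$ of subsets of $X$:
\begin{equation}\label{eq:average}
\langle\Psi\rangle_q=\frac2\eta\int_{\eta/2}^{\eta}\Psi(\{x:q_x>u\})\,du .
\end{equation}
Every set in the integral has size at most $2\|q\|_1/\eta$ and contains all $x$ with $q_x>\eta$. The average is continuous in $q$, because replacing $q$ by $q'$ changes the set only for $u$ in a set of measure at most $\|q-q'\|_1$.

\subsection{Proof of Theorem~\ref{thm:frontier} and Corollary~\ref{cor:harmonic}}

Since $t\le\arcsin t$, the function $\kappa(L,b)$ is at most $L$ and is $1$-Lipschitz in $L$. Also $\kappa(L,b)=L\kappa(1,b/L)$ for $L>0$. The function $\kappa(1,\cdot)$ is finite, convex and lower semicontinuous on $[0,1]$, so it is uniformly continuous there.

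\textbf{Lower bound.}
Take an estimator $A$ with bias at most $b$ and variance at most $v$. Let $X$ be the union of the strata with $\binom{n-1}k\ge m^4$. For $\xi\in\{-1,0,1\}^X$ and $S\in X$, put
\[
U_\xi(S\cup\{i\})=\tfrac12r_{|S|+1}\xi_S,\qquad U_\xi(S)=-\tfrac12r_{|S|+1}\xi_S,
\]
and let $U_\xi$ vanish elsewhere. Then $|U_\xi(T)|\le r_{|T|}/2$ for all $T$, so $U_\xi\in\cG(r)$. A sample reveals at most one coordinate of $\xi$. Moreover,
\[
\phi_i(U_\xi)=\sum_{S\in X}w_S\xi_S,\qquad w_S=\frac{r_{|S|+1}}{n\binom{n-1}{|S|}}\le\frac{L^-}{m^4},\qquad\sum_{S\in X}w_S=L^- .
\]

For $z\in[0,1]^X$ and $t\in[-1,1]$, draw the coordinates independently. Let $\xi_S=0$ with probability $z_S$, and otherwise let $\xi_S$ be a sign of mean $t$. Each coordinate has Fisher information at most $1/(1-t^2)$. The probability $q_S(z,t)$ that $A$ reads $\xi_S$ is a polynomial in $(z,t)$. By Brouwer's theorem, there is a $z$ with
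\[
z_S=\min\{1,\ m^2\max_tq_S(z,t)\}\qquad\text{for all }S\in X .
\]
Fix this $z$. Lemma~\ref{lem:information} gives $\sum_Sz_S\le m^3(1+\pi\sqrt m)\le5m^{7/2}$. Hence
\[
\E_t\,\phi_i(U_\xi)=L't,\qquad L'=\sum_Sw_S(1-z_S)\ge(1-5/\sqrt m)L^- .
\]

A non-constant coordinate has $z_S<1$, so $q_S(z,t)\le m^{-2}$ for every $t$. Lemma~\ref{lem:decouple} and the law of total variance give
\[
\Var_t(A)\le v+\frac2m\Var_t(A),\qquad\text{that is,}\qquad\Var_t(A)\le\frac{v}{1-2/m}.
\]
For $0<t\le1$, integrate the first bound of Lemma~\ref{lem:information} over $[-t,t]$ and use the bias bound:
\[
2(L't-b)\le\E_tA-\E_{-t}A\le2\arcsin(t)\sqrt{\frac{mv}{1-2/m}} .
\]
It follows that $\sqrt{mv}\ge(1-2/m)\kappa(L',b)\ge\kappa(L^-,b)-6L^-/\sqrt m$.

\textbf{Upper bound.}
Since $\binom{n-1}k\ge2^{\min(k,n-1-k)}$, at most $2+\log_2m$ strata are enumerated. Algorithm~\ref{alg:arcsine} therefore uses at most $m$ samples. The remaining strata contribute at most $L^+$ in absolute value, which settles the case $b\ge L^+$.

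Now let $b<L^+$. The $Y_j$ are independent and lie in $[-1,1]$. Their common mean $t$ satisfies $\phi_i=\phi^0+L^+t$, and $\Var(\bar Y)\le(1-t^2)/m'$.

If $\beta=0$, then $\lambda=1$, the function $h$ is the identity, and there is no bias. Otherwise, $h$ is odd and $1$-Lipschitz. For $0\le y\le\sqrt{1-\lambda^2}$ we have $y\ge h(y)=\lambda\arcsin y\ge y-\beta$, by the definition of $\lambda$. Beyond this point $y-h(y)$ is constant. Thus $|h(y)-y|\le\beta$ on $[-1,1]$, and the bias is at most $L^+(\beta+1/\sqrt{m'})=b$.

For the variance, put $u=(m')^{-1/3}$ and let $m$ be large. If $1-t^2<\sqrt u$, then $m'\Var h(\bar Y)\le\sqrt u$. Otherwise, every $y\in[-1,1]$ within $u$ of $t$ has $1-y^2\ge(1-t^2)(1-2\sqrt u)$. Using this to bound $h'$ when $|\bar Y-t|\le u$, and Hoeffding's inequality for the opposite event, we get
\[
m'\,\E\bigl(h(\bar Y)-h(t)\bigr)^2\le\frac{\lambda^2}{1-2\sqrt u}+8m'e^{-m'u^2/2}.
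\]
In both cases $m\Var h(\bar Y)\le\lambda^2+o(1)$, uniformly in all other parameters. Uniform continuity gives $\lambda\le\kappa(1,b/L^+)+o(1)$, and multiplication by $L^+$ proves the bound. For the finitely many remaining $m$, enlarge $\gamma_m$ and use $\Var h(\bar Y)\le1$. \qed

\textbf{Proof of Corollary~\ref{cor:harmonic}.}
No stratum with $k\le\log m/(2\log n)$ occurs in $L^+$. Every stratum with $4\log_2m\le k\le(n-1)/2$ occurs in $L^-$. Since $0\le L^-\le L^+$, harmonic summation gives $nL^\pm/\log n\to1-\alpha$. Now apply Theorem~\ref{thm:frontier}, and note that $\kappa(L,b)>0$ exactly when $L>b$. \qed

\subsection{Proof of Theorem~\ref{thm:derandomize}}

Let $X$ be the set of nonempty coalitions, and identify $\phi$ with its coefficient vector in $\mathbb R^X$.

\textbf{Part (a).}
For $U\in\cF$, let $Q(U)$ be the set of coordinates that the estimator reads with probability at least $2p-1$. Then $|Q(U)|\le M/(2p-1)$. Suppose that $U'\in\cF$ differs from $U$ in a single coordinate, which is outside $Q(U)$. Coupling the coins shows that the estimator returns $c(U)$ on $U'$ with probability above $p-(2p-1)=1-p$. Hence
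\begin{equation}\label{eq:same}
c(U')=c(U).
\end{equation}

After negating $\phi$ and the output if necessary, assume $c(0)\le0$. Then $\phi(U)\le\epsilon$ whenever $c(U)=c(0)$. Let $\cF^\circ$ be the polar body, let $\|U\|_\cF=\max_{y\in\cF^\circ}\langle y,U\rangle$, and let $R=\max_{y\in\cF^\circ}\|y\|_2$. Fix $\lambda>\epsilon$, and then $\tau>0$ with $\epsilon/\lambda+\tau R^2/2<1$. Consider the Moreau envelope of the norm,
\[
P(U)=\max_{y\in\cF^\circ}\bigl\{\langle y,U\rangle-\tfrac\tau2\|y\|_2^2\bigr\}.
\]
It satisfies $P(0)=0$ and $P(U)\ge\|U\|_\cF-\tau R^2/2$. Its gradient is the Euclidean projection of $U/\tau$ onto $\cF^\circ$. In particular, the gradient lies in $\cF^\circ$ and is $(1/\tau)$-Lipschitz.

For $\sigma>0$, let $U^*$ maximize $\phi-\lambda P$ over the finite set
\[
\{U\in\cF\cap\sigma\mathbb Z^X:\ c(U)=c(0)\}.
\]
Comparison with $0$ gives $\lambda P(U^*)\le\phi(U^*)\le\epsilon$. So $\|U^*\|_\cF\le\epsilon/\lambda+\tau R^2/2<1$, and this bound does not depend on $\sigma$. For small $\sigma$, all neighbors $U^*\pm\sigma e_x$ therefore lie in $\cF$. By \eqref{eq:same}, those with $x\notin Q(U^*)$ belong to the set over which we maximized. Optimality of $U^*$ and smoothness of $P$ yield
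\[
|\phi_x-\lambda\,\partial_xP(U^*)|\le\frac{\lambda\sigma}{2\tau}\qquad\text{for }x\notin Q(U^*).
\]

Let $y$ equal $\phi-\lambda\nabla P(U^*)$ on $Q(U^*)$ and zero elsewhere. Then $\phi-y$ differs from $\lambda\nabla P(U^*)\in\lambda\cF^\circ$ by at most $\lambda\sigma/(2\tau)$ in each coordinate. The fixed rule $y$ thus has error at most
\[
\lambda+\frac{\lambda\sigma}{2\tau}\max_{U\in\cF}\|U\|_1 .
\]
This is an upper bound on $\cE(M/(2p-1))$. Let $\sigma\to0$ and then $\lambda\downarrow\epsilon$.

\textbf{Part (b).}
Put $\eta=1/(4M)$, $\Lambda=14\rho M^{3/2}$ and $K=2\Lambda/\eta=112\rho M^{5/2}$. By \eqref{eq:dual}, for every $Q$ with $|Q|\le K$ there is a game $\Psi(Q)\in\cF$ that vanishes on $Q$ and has $\phi(\Psi(Q))\ge\cE(K)$. For $q$ in
$\mathcal Q=\{q\in[0,1]^X:\|q\|_1\le\Lambda\}$, use \eqref{eq:average} to define
\[
W=\langle\Psi\rangle_q,\qquad z=\langle Q\mapsto\one_{X\setminus Q}\rangle_q .
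\]
Then $W\in\cF$, $\phi(W)\ge\cE(K)$ and $|W_x|\le\rho\delta z_x$. If $q_x>\eta$, then $W_x=z_x=0$.

Let the $\zeta_x$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. This location family has Fisher information $\pi^2$. For $t\in[-1,1]$, form $U$ by randomly rounding each coordinate
\[
\tfrac12tW_x+\tfrac14\delta z_x\zeta_x
\]
to $(\delta/4)\mathbb Z$, independently. Since $\|U-tW/2\|_\infty\le\delta/2$, the game $U$ lies in $\cF$. Its mean is $tW/2$. Before rounding, a coordinate with $z_x>0$ has Fisher information $\pi^2(2W_x/(\delta z_x))^2\le4\pi^2\rho^2$, and rounding cannot increase it.

Map $q$ to the vector whose $x$th entry is the maximum over $t$ of the probability that the estimator reads $x$. The law of $U$ on the finite set $\cF\cap(\delta/4)\mathbb Z^X$ is continuous in $(q,t)$, so this map is continuous. By Lemma~\ref{lem:information}, its entries sum to at most $M+4\pi\rho M^{3/2}\le\Lambda$. It therefore maps $\mathcal Q$ into itself and has a fixed point.

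At the fixed point, every non-constant coordinate is read with probability at most $\eta$, for every $t$. Lemma~\ref{lem:decouple} gives $\Var_t(A)\le v+\frac12\Var_t(A)$, so $\Var_t(A)\le2v$. By the bias bound and Lemma~\ref{lem:information},
\[
\cE(K)-2b\le\E_1A-\E_{-1}A\le2\sqrt{4\pi^2\rho^2M\cdot2v}\le18\rho\sqrt{Mv}.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:order}}

Constants in this proof depend only on $s$ and $\alpha$.

\textbf{Part (a).}
The zero rule has error at most $H_n/n$, which suffices if $s\le2$ or $M<n^{2s}$. In the remaining case, $2\le B\le n-1$ for large $n$.

We construct the laws $D_{a,k}$ by induction on $k$, starting from the empty set. Given $T\sim D_{a,k}$, add a uniform element of $N_a\setminus T$. The conditional probability that the new set contains $J$ is
\[
\one\{J\subseteq T\}+\frac1{n_a-k}\sum_{j\in J}\one\{J\setminus\{j\}\subseteq T,\ j\notin T\}.
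\]
This is a polynomial of degree at most $|J|$ in $\one_T$. For $|J|\le s-2$, its expectation is therefore the same as for a uniform $T$, and the new law has the required inclusion probabilities. These are at most $\sum_{j\le s-2}\binom{n_a}j\le n^{s-2}$ linear constraints, normalization included. Carath\'eodory's reduction brings the support down to this size with polynomially many arithmetic operations. Each block contributes at most $n^{s-1}$ sets in total, so the algorithm makes at most $2n^{(s-1)B}\le M$ evaluations.

With uniform laws in place of the $D_{a,k}$, the output would be exactly $\phi_i$. Fix the counts $k_1,\dots,k_B$, with sum $k$, and replace the laws one block at a time. When treating block $a$, condition on the union $R$ of the other parts, so that $|R|=k-k_a$. For $g=\Delta_iU$ and $T\subseteq N_a$,
\[
g(R\cup T)=\sum_{J\subseteq T,\,|J|\le s-2}\Delta_Jg(R)+\sum_{J\subseteq T,\,|J|=s-1}\Delta_Jg\bigl(R\cup\{j\in T:j<\min J\}\bigr).
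\]
To see this, expand $g(R\cup T)=\sum_{I\subseteq T}\Delta_Ig(R)$ and group the sets with $|I|\ge s-1$ by their $s-1$ largest elements. The first sum has the same expectation under both laws. Every term of the second is a difference of $U$ of order $s$. The replacement therefore costs at most
\begin{equation}\label{eq:replace}
2\binom{k_a}{s-1}(k-k_a+1)^{-s}.
\end{equation}

It remains to average over the counts. The weights in \eqref{eq:shapley} arise by drawing $p$ uniformly from $[0,1]$ and including every other seller independently with probability $p$ \citep{owen}. Given $p$, the counts $k_a$ and $Y=k-k_a$ are independent binomials. They have at most $2n/B$ and at least $n/4$ trials, respectively. Hence $\E\binom{k_a}{s-1}\le(2np/B)^{s-1}$, and
\[
\E(Y+1)^{-s}\le s!\,\E\frac1{(Y+1)\cdots(Y+s)}\le s!\,(np/4)^{-s}.
\]
Summing \eqref{eq:replace} over the $B$ blocks bounds the error by
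\[
CB^{2-s}\int_0^1(np)^{s-1}\min\{1,(np)^{-s}\}\,dp\le CB^{2-s}\,\frac{1+\log n}{n},
\]
which proves (a).

Parts (b) and (c) rest on a matching lower bound for fixed rules.

\begin{lemma}\label{lem:hidden}
Fix $s\ge1$ and $\alpha\in(0,1)$. For large $n$ and $n\le K\le\exp(n^\alpha)$, the functional $\phi_i$ on $\cF_s$ has $\cE(K)\ge c\,\epsilon_s(n,K)$.
\end{lemma}

\begin{proof}
Since $\cF_2\subseteq\cF_1$, we may assume $s\ge2$. Let $|Q|\le K$. By \eqref{eq:dual}, we need a game that vanishes on $Q$ and gives seller $i$ a large value. Put
\[
k_1=n^{(1+\alpha)/2},\qquad\ell=\Bigl\lceil\frac{24\log K}{(1-\alpha)\log n}\Bigr\rceil\le n^\alpha .
\]
Let $Q'$ consist of $\varnothing$ and those sets $T\setminus\{i\}$, $T\in Q$, that have size at most $k_1$. For an $\ell$-tuple $z$ of sellers other than $i$, define
\[
d(z)=\min_{T\in Q'}\frac1\ell\,\#\{a:z_a\notin T\}.
\]
For a nonnegative vector $x$ on $N\setminus\{i\}$ with total mass $|x|>0$, and a function $f$ of $\ell$-tuples, let $\mathsf H_f(x)=\E f(Z)$. Here the entries of $Z$ are independent with law $x/|x|$.

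Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[\log(4\ell),\log k_1-1]$, vanishes outside $(\log(4\ell)-1,\log k_1)$, and has its first $s$ derivatives bounded by a constant. Define
\[
g(x)=\ell^{\,2-s}\,\frac{\psi(\log|x|)}{|x|}\,\mathsf H_d(x),\qquad g(0)=0,\qquad
U(S)=\one\{i\in S\}\,g(\one_{S\setminus\{i\}}).
\]
This game vanishes on $Q$. Indeed, the cutoff vanishes on sets larger than $k_1$, and $\mathsf H_d(\one_T)=0$ for nonempty $T\in Q'$.

\emph{Stability.} Differentiation gives
\[
\partial_u\mathsf H_f=\frac{\mathsf H_{\mathsf D_uf}}{|x|},\qquad \mathsf D_uf(z)=\sum_{a=1}^\ell\bigl[f(z\text{ with }z_a\text{ replaced by }u)-f(z)\bigr].
\]
Always $\|\mathsf D_uf\|_\infty\le2\ell\|f\|_\infty$. For $f=d$ we have the better bound $\|\mathsf D_ud\|_\infty\le1$, because one entry changes $d$ by at most $1/\ell$. By induction, the derivatives of $\mathsf H_d$ of order $1\le j\le s-1$ are at most $C\ell^{j-1}|x|^{-j}$ in absolute value. By the Leibniz rule, those of $g$ of order $0\le j\le s-1$ are at most $C|x|^{-j-1}$, and they vanish for $|x|\le1$. A mixed difference is an average of the corresponding mixed derivative, so
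\[
|\Delta_Jg(\one_S)|\le C(|S|+1)^{-|J|-1}\qquad\text{for }|J|\le s-1 .
\]
Now consider $\Delta_JU(S)$ with $1\le|J|\le s$. If $i\in J$, it is a difference of $g$ of order $|J|-1$ at $S$. If $i\in S$, it is the difference of two differences of $g$ of order $|J|-1$, at sets of size at least $|S|-1$. Otherwise it is zero. In all cases it is at most $C'(|S|+1)^{-|J|}$ in absolute value. Thus $U/C'\in\cF_s$.

\emph{Value.} Let $4\ell\le k\le k_1/e$. Draw $S$ uniformly from stratum $k$, and then the entries of $Z$ independently and uniformly from $S$. The expected number of entries that repeat an earlier one is at most $\ell^2/(2k)\le\ell/8$. So with probability at least $1/2$, the tuple has at least $3\ell/4$ distinct entries. Given their number, they form a uniform subset of $N\setminus\{i\}$. For large $n$, the probability that some $T\in Q'$ contains at least $\ell/2$ of them is at most
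\[
(K+1)\,2^\ell\Bigl(\frac{k_1}{n-1}\Bigr)^{\ell/2}\le(K+1)\,n^{-(1-\alpha)\ell/8}\le\frac{K+1}{K^3}\le\frac12 .
\]
Hence $d(Z)\ge1/4$ with probability at least $1/4$, and $\E\,\mathsf H_d(\one_S)\ge1/16$. Since $g\ge0$,
\[
\phi_i(U)\ge\frac{\ell^{\,2-s}}{16n}\sum_{4\ell\le k\le k_1/e}\frac1k\ge c\,\ell^{\,2-s}\,\frac{\log n}n .
\]
Finally $\ell=O(\log K/\log n)$, and the lemma follows.
\end{proof}

\textbf{Part (b).}
Apply Theorem~\ref{thm:derandomize}(a), and then Lemma~\ref{lem:hidden} with $K=3M$ and a slightly larger $\alpha$.

\textbf{Part (c).}
The class $\cF_s$ satisfies the hypothesis of Theorem~\ref{thm:derandomize}(b) with $\delta=(2n)^{-s}$ and $\rho=H_n(2n)^s$. For $K=112\rho M^{5/2}$ we have $\log K=O(\log M)$. Lemma~\ref{lem:hidden}, with a slightly larger $\alpha$, gives $\cE(K)\ge c'\epsilon_s(n,M)\ge c'n^{-s}$. If the variance were at most $v=n^{-4s-2}/M$ on every game, then $18\rho\sqrt{Mv}=o(n^{-s})$. The worst-case bias would then be at least $(c'/2-o(1))\epsilon_s(n,M)$. Any $c\le c'/3$ gives a contradiction. \qed

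\subsection{Proof of Theorem~\ref{thm:lottery} and Corollary~\ref{cor:bits}}

Put $M=\lfloor\exp(n^\alpha)\rfloor$, $\eta=1/(2Mn^4)$, $K=2M/\eta$ and $k_0=n^{(1+\alpha)/2}$. Again $X$ is the set of nonempty coalitions. The proof has two steps.

\textbf{(1) Games that vanish on a given list and favor given sellers.}
For $k\ge1$ let
\[
\omega(k)=\bigl(\min\{1,\ \log_2(k/k_0),\ \log_2(n/(4k))\}\bigr)_+ .
\]
For $Q\subseteq X$ with $|Q|\le K$, let $d_Q(S)=\min_{T\in Q}|S\triangle T|$, which is infinite if $Q$ is empty. For $a\in[0,1]^n$, let $\bar a(S)$ be the mean of $a$ over $S$. For $S\ne\varnothing$, define
\[
\Psi_a(Q)(S)=\frac{\bar a(S)}{12}\min\Bigl\{\omega(|S|),\frac{4d_Q(S)}{|S|}\Bigr\},\qquad
\Psi_a^0(S)=\frac{\bar a(S)}{12}\,\omega(|S|).
\]
The game $\Psi_a(Q)$ vanishes on $Q$ and on singletons. Adding a seller to a set of size $k\ge1$ changes $\bar a$ by at most $1/(k+1)$. It changes each of $\omega$ and $\min\{1,4d_Q(S)/|S|\}$ by at most $5/(k+1)$. All three lie in $[0,1]$, so $\Psi_a(Q)\in\frac12\cF_1$.

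The games $\Psi_a(Q)$ and $\Psi_a^0$ differ only on sets with $k_0<|S|=k<n/4$ and $d_Q(S)<k/4$. For large $n$, the fraction of such sets among all $k$-sets is at most
\[
K\,\frac{(4en/k)^{k/4}}{(n/k)^k}\le K2^{-k/2}\le n^{-3}.
\]
Conditioning on the presence or absence of one seller multiplies this fraction by at most $n$. The Shapley values of the two games therefore differ by at most $n^{-2}$.

We use the identity \citep[Lemma~1]{jia}
\[
\phi_l(U)-\phi_j(U)=\frac1{n-1}\sum_{k=1}^{n-1}\E\bigl[U(T_k\cup\{l\})-U(T_k\cup\{j\})\bigr],
\]
where $T_k$ is a uniform $(k-1)$-subset of $N\setminus\{j,l\}$. Applying it to $\Psi_a^0$ shows that, whenever $a_l=1$ and $a_j=0$,
\begin{equation}\label{eq:gap}
\phi_l(\Psi_a(Q))-\phi_j(\Psi_a(Q))\ge\frac1{12(n-1)}\sum_{k=1}^{n-1}\frac{\omega(k)}k-\frac2{n^2}\ge\frac{1-\alpha}{24}\cdot\frac{\log n}n-O\Bigl(\frac1n\Bigr).
\end{equation}

\textbf{(2) The fixed point.}
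Let $t$ be a probability vector on $N$, and let $q\in[0,1]^X$ satisfy $\|q\|_1\le M$. Put $a=t/\|t\|_\infty$ and $W=\langle\Psi_a\rangle_q$. Form $U$ by randomly rounding the coordinates of $W$ to $n^{-2}\mathbb Z$, independently. Rounding changes every marginal contribution, and hence every Shapley value, by at most $2n^{-2}$. In particular $U\in\cF_1$.

Let $q'_S$ be the probability that the algorithm reads $S$, and $\pi_j$ the probability that it returns $j$. Both are taken over $U$ and the coins. Define
\[
t'_j=\frac{t_j+(1/n-\pi_j)_+}{1+\sum_l(1/n-\pi_l)_+}.
\]
The map $(t,q)\mapsto(t',q')$ is a continuous map of a compact convex set into itself, so it has a fixed point. At that point,
\[
t_j\sum_l(1/n-\pi_l)_+=(1/n-\pi_j)_+\qquad\text{for every }j .
\]
If the sum vanishes, then $\pi$ is uniform. Otherwise $t_j>0$ implies $\pi_j<1/n$. In both cases $\pi_j\le1/n$ whenever $a_j>0$.

If $q_S>\eta$, then $W(S)=0$ and $U(S)$ is constant. Since $q=q'$, Lemma~\ref{lem:decouple} applies. Let $\pi_j(U)$ be the probability of returning $j$ on the fixed game $U$. Applying the lemma to the indicator of each output and summing gives
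\[
\E\sum_j(\pi_j(U)-\pi_j)^2\le2M\eta\sum_j\pi_j=n^{-4}.
\]
So there is a realization $U$ with $\pi_j(U)\le1/n+1/n^2$ for all $j$ with $a_j>0$.

Some seller $l$ has $a_l=1$. Inequality~\eqref{eq:gap} is preserved by averaging, and rounding changes its left side by at most $4n^{-2}$. For large $n$, each seller with $a_j=0$ is therefore more than $\frac{1-\alpha}{25}\cdot\frac{\log n}n$ below seller $l$ in the game $U$. Every seller in the statement of the theorem thus has $a_j>0$. The probability that two runs name the same one is the sum of $\pi_j(U)^2$ over these sellers, which is at most $1/n+1/n^2$. \qed

\textbf{Proof of Corollary~\ref{cor:bits}.}
Suppose that $\beta$ bits are shared. Treat them as private coins, and return the seller with the highest price, breaking ties by index. Take the game that Theorem~\ref{thm:lottery} provides for this algorithm. For some value of the shared bits, the two runs agree on an accurate vector with probability at least $1/2$. Given that value, some accurate vector is returned with probability at least $1/2$. Its top seller is within $2\theta(\log n)/n$ of the best, and is returned with overall probability at least $2^{-\beta-1}$. Hence $2^{-\beta-1}\le2/n$, which is the lower bound.

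For the upper bound, let $\epsilon=\theta(\log n)/n$ and let $D$ be a power of two in $[20n,40n)$. Sampling stratum $k$ with probability proportional to $1/(k+1)$ gives unbiased estimates bounded by $H_n/n$. By Hoeffding's inequality, $O(n^2\theta^{-2}\log n)$ samples per seller estimate all values within $\epsilon/(2D)$, with probability at least $9/10$. Use the shared bits to draw $u$ uniformly from $\{0,\dots,D-1\}$, and round each estimate to the nearest point of $\epsilon(\mathbb Z+u/D)$. For each seller, at most two values of $u$ put a rounding boundary within $\epsilon/(2D)$ of the true value. The two runs therefore return the same $\epsilon$-accurate vector with probability at least $1-2/10-2n/D\ge7/10$. \qed

\end{document}
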